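\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Log-concave Maximum Likelihood Estimation of ARMA Coefficients:\\ the Critical Moment Order for Strong Consistency is $4/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chen (2015) showed that the log-concave maximum likelihood estimator of ARMA coefficients is strongly consistent whenever the innovations have a finite mean, whether or not their density is log-concave. We determine how far this moment condition can be lowered. We consider causal, invertible and identifiable models with non-degenerate innovations, and a compact parameter space with the true value in its interior. In every such model, there are innovation densities with all moments of order less than $4/7$ under which the estimator almost surely fails to converge. Conversely, any moment of order greater than $4/7$ gives strong consistency. More generally, for $0\le\kappa<1/2$, the critical moment order for an almost sure error of $o(n^{-\kappa})$ is $4/(7-6\kappa)$. The sufficient conditions and the counterexamples match up to powers of a logarithm.
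\end{abstract}

\section{Introduction}

The coefficients of a time series model usually have to be estimated without knowing the distribution of the innovations. One approach, which needs no tuning, is to maximize the likelihood jointly over the coefficients and over all log-concave densities. This \emph{log-concave maximum likelihood estimator} (LCMLE) was introduced for regression by \citet{DSS2011} and developed for time series by \citet{Chen2015}. Chen's main result on ARMA models is that the estimated coefficients $\hat\theta_n$ converge almost surely to their true value $\theta_0$, provided that the innovation distribution $Q_0$ has a finite first moment. The shape constraint itself need not hold.

There are good reasons to expect the first moment to be the end of the road. Without it, every log-concave density has expected log-likelihood $-\infty$, so the population criterion on which the proof rests is lost. In addition, the sample criterion is unbounded in each residual. We show that there is indeed a barrier, but that it lies elsewhere. Under Chen's assumptions on the parameter space, with $\theta_0$ an interior point and $Q_0$ non-degenerate, our findings are as follows:
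\begin{enumerate}[(a)]
\setlength{\itemsep}{0pt}
\item in every ARMA model, there are innovation densities with all moments of order below $4/7$ for which $\hat\theta_n$ almost surely fails to converge, and such densities are generic in the sense of Baire;
\item a moment of any order above $4/7$ gives strong consistency;
\item for $0<\kappa<1/2$, the same dichotomy holds for the almost sure rate $n^{-\kappa}$, with $4/(7-6\kappa)$ in place of $4/7$;
\item under a finite first moment, the error is almost surely of order $n^{-1/2}$ up to a logarithmic factor.
\end{enumerate}
The failure in (a) is triggered by one large innovation at the very end of the sample. The fitted density then becomes so skewed that the coefficients are decided by a small group of the lowest residuals. The exponent comes from the least favorable size and spread of that group.

Estimation of autoregressive and ARMA models with heavy-tailed innovations has a long history; see \citet{HK1977}, \citet{GS1979}, \citet{AC1982}, \citet{DKL1992} and \citet{PWY2007}. That work concerns loss functions that are chosen in advance, and much of it assumes stable or regularly varying tails. The LCMLE chooses its loss from the data, and our examples exploit this choice. That single large terms can govern almost sure behavior when the mean is infinite goes back at least to \citet{Feller1946}. For the log-concave density estimator based on independent data, consistency and rates under misspecification were obtained by \citet{CS2010}, \citet{DSS2011} and \citet{BS2021}, all with at least a first moment. For strong consistency of the ARMA coefficients, Chen's theorem is the best earlier result of which we are aware.

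Our proofs rewrite the LCMLE as a rank estimator in the sense of \citet{Jaeckel1972}, whose scores are optimized along with the coefficients. Rank estimators of ARMA models with fixed scores were studied by \citet{Andrews2008}. The rewriting uses the concavity of the density-quantile function of a log-concave law \citep{Bobkov1996}, a property that is also central in \citet{FKXS2024}. It is closely related to the entropy duality of \citet{KM2010}.

Section~\ref{Sec:def} defines the estimator, Section~\ref{Sec:theory} states the results, and Section~\ref{Sec:idea} explains the exponent informally. All proofs are in the appendix.

\section{ARMA models}

Let $\{X_t\}$ be the causal stationary solution of
\[
X_t=\sum_{i=1}^p a_{0i}X_{t-i}+\sum_{i=1}^q b_{0i}\epsilon_{t-i}+\epsilon_t ,
\]
where the $\epsilon_t$ are independent with distribution $Q_0$. The orders are known, and $d=p+q\ge1$.

\subsection{The log-concave maximum likelihood estimator}
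\label{Sec:def}

For $\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)^T$, the residuals are
\[
\tilde\epsilon_t(\theta)=X_t-\sum_{i=1}^p a_iX_{t-i}-\sum_{i=1}^q b_i\tilde\epsilon_{t-i}(\theta),\qquad t=1,\ldots,n,
\]
where all terms with a non-positive index are replaced by fixed numbers. Let $\mathcal F$ be the class of upper semicontinuous log-concave densities, and put
\[
L(e)=\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\log f(e_t)\quad(e\in\R^n),\qquad \Upsilon_n(\theta)=L(\tilde\epsilon(\theta)).
\]
An LCMLE $\hat\theta_n$ is any maximizer of $\Upsilon_n$ over the parameter space $\Theta$, and $\hat f_n$ is the corresponding density. Our results hold for every choice of maximizer.

Write $\bA_\theta(z)=1-\sum_i a_iz^i$ and $\bB_\theta(z)=1+\sum_i b_iz^i$. We use three conditions:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[\textbf{(C.1)}] $\Theta\subset\R^d$ is compact and contains $\theta_0$, and $\bA_\theta\bB_\theta$ has no zero in the closed unit disc for any $\theta\in\Theta$;
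\item[\textbf{(C.2)}] when $p,q>0$, the polynomials $\bA_{\theta_0}$ and $\bB_{\theta_0}$ are coprime and $(a_{0p},b_{0q})\ne(0,0)$;
\item[\textbf{(C.3)}] $Q_0$ is not a point mass, and $\E|\epsilon_1|^\gamma<\infty$ for some $\gamma>0$.
\end{enumerate}
The first two are assumptions (A.2)--(A.5) of \citet{Chen2015}, whose consistency theorem needs $\gamma=1$.

\subsection{Theoretical properties}
\label{Sec:theory}

For $0\le\kappa<1/2$, set
\[
\gamma_\kappa=\frac4{7-6\kappa}\qquad\text{and}\qquad g_\kappa(x)=1+\frac{|x|^{\gamma_\kappa}}{\log^{K_0}(e+|x|)},
\]
where $K_0$ is an absolute constant fixed in the proof. Let $\mathcal D_\kappa$ be the set of probability densities $f$ with $\int g_\kappa f<\infty$, equipped with the complete metric $\int g_\kappa|f_1-f_2|$. Members of $\mathcal D_\kappa$ have all moments of order less than $\gamma_\kappa$.

\begin{thm}[Lower bound]
\label{Thm:lower}
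Assume \textbf{(C.1)}--\textbf{(C.2)}, let $\theta_0$ be interior to $\Theta$, and let $0\le\kappa<1/2$. For every innovation density in a dense $G_\delta$ subset of $\mathcal D_\kappa$, almost surely
\[
\limsup_{n\to\infty}\,n^\kappa\|\hat\theta_n-\theta_0\|\ge c,
\]
where $c>0$ depends only on the orders, $\Theta$ and $\theta_0$. If $\kappa>0$, the upper limit is infinite.
\end{thm}

The next theorem shows that nothing worse can happen. Put
\[
H_n=\max_{n-d<t\le n}|\epsilon_t|\qquad\text{and}\qquad S_n=\sum_{t=1}^{n-d}|\epsilon_t|.
\]

\begin{thm}[Upper bound]
\label{Thm:upper}
Assume \textbf{(C.1)}--\textbf{(C.3)}. There is a constant $K>0$, depending only on $\gamma$, such that almost surely, for all large $n$, the LCMLE exists and
\[
\|\hat\theta_n-\theta_0\|\le\frac{(\log n)^K}{\sqrt n}\left[1+\min\left\{\Big(\frac{H_n}n\Big)^{2/3},\ \frac{H_n}{S_n}\right\}\right].
\]
\end{thm}

\begin{cor}
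\label{Cor:main}
Assume \textbf{(C.1)}--\textbf{(C.3)}.
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item There is an absolute constant $K_1$ such that, if $0\le\kappa<1/2$ and $\E\{|\epsilon_1|^{\gamma_\kappa}\log^{K_1}(e+|\epsilon_1|)\}<\infty$, then $n^\kappa\|\hat\theta_n-\theta_0\|\to0$ almost surely.
\item If $\E|\epsilon_1|<\infty$, or if $\mathbb P(|\epsilon_1|>y)\asymp y^{-\alpha}$ as $y\to\infty$ for some $\alpha>0$, then almost surely $\|\hat\theta_n-\theta_0\|=O(n^{-1/2}\log^Cn)$ for some $C$.
\item If $\E|\epsilon_1|=\infty$, then $\sup_x\hat f_n(x)\to0$ almost surely.
\end{enumerate}
\end{cor}

\noindent\textbf{Remarks}:
\begin{enumerate}[1.]
\setlength{\itemsep}{0pt}
\item Theorem~\ref{Thm:lower} and part (i) identify $\gamma_\kappa$ as the critical order, and $\gamma_0=4/7$. They do not decide whether $\E|\epsilon_1|^{\gamma_\kappa}<\infty$ alone is enough.
\item By part (iii), the first moment cannot be replaced by a lower one in Chen's convergence result for $\hat f_n$. The two components of the LCMLE thus have different critical orders, $1$ and $4/7$.
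\item The law of $H_n$ does not depend on $n$. Hence in the examples of Theorem~\ref{Thm:lower} with $\kappa=0$, the estimator converges to $\theta_0$ in probability, while almost every sample path fails to converge. By part (ii), no stable law can serve as such an example.
\item The barrier belongs to the estimator, and a small modification removes it. Fix an integer $k\ge1/\gamma$, and take the coordinatewise median of $\hat\theta_{n-id}$, $i=0,\ldots,2k$. The probability that more than $k$ of the independent variables $H_{n-id}$ exceed $n$ is $O(n^{-(k+1)\gamma})$, which is summable. So under \textbf{(C.1)}--\textbf{(C.3)} the median has error $O(n^{-1/2}\log^Kn)$ almost surely.
\end{enumerate}

\subsection{The origin of the exponent}
\label{Sec:idea}

The following heuristic may help in reading the proofs. It is not used in them.
\begin{enumerate}[1.]
\setlength{\itemsep}{0pt}
\item Suppose that $\epsilon_n=nA$ with $A$ large. This innovation enters only the last residual, so it has no leverage on $\theta$. It does, however, make the fitted density nearly exponential with scale $A$.
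\item Only the left edge of that density follows the data. If the edge has mass $u$, then its width is about $M=uA$.
\item An error of size $\delta$ in $\theta$ moves a typical residual in the edge by $\delta$. If the previous innovation also lies in the edge, it moves the residual by $\delta M$. The expected loss in $\Upsilon_n$ is therefore of order $\delta^2(u/M^2+u^2)$.
\item The loss is smallest at $u=A^{-2/3}$, where it is of order $\delta^2A^{-4/3}$. It can be detected only if it exceeds $1/n$, which gives $\delta\approx A^{2/3}n^{-1/2}$.
\item A moment of order $\gamma$ allows $A\approx n^{1/\gamma-1}$ infinitely often. Then $\delta\approx1$ exactly when $\gamma=4/7$.
\end{enumerate}

\section{Appendix}

\subsection{Preliminaries}

The letters $c$ and $C$ denote positive constants that may change from line to line. A vector $e\in\R^n$ has order statistics $e_{(1)}\le\cdots\le e_{(n)}$ and mean $\bar e$. Functionals of distribution functions are applied to $e$ through its empirical distribution function.

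For $u,v\in(0,1)$, let $\bar u=\min(u,1-u)$ and $\chi(u,v)=\min(u,v)-uv$. Let $\psi_u(y)=y(u-\one\{y<0\})$ be the quantile loss of \citet{KB1978}. For a distribution function $F$ with bounded support, define
\begin{equation}
\label{Eq:J}
J_F(u)=\min_x\int\psi_u(y-x)\,dF(y)=u\int y\,dF(y)-\int_0^uF^{-1}(v)\,dv=\int\chi(u,F(y))\,dy.
\end{equation}
The last two expressions are obtained by taking $x=F^{-1}(u)$.

Let $\mathcal I$ be the set of continuous concave functions on $[0,1]$ that are positive on $(0,1)$. For $I\in\mathcal I$, concavity gives
\begin{equation}
\label{Eq:conc}
\min\Big(\frac vu,\frac{1-v}{1-u}\Big)\le\frac{I(v)}{I(u)}\le\max\Big(\frac vu,\frac{1-v}{1-u}\Big)\qquad\text{and}\qquad I(u)\ge\bar u\max I.
\end{equation}
Put $D_I(F)=\int I(F(y))\,dy$, where the integral is over the convex hull of the support. Then
\[
D_I(e)=\sum_{i=1}^{n-1}I(i/n)(e_{(i+1)}-e_{(i)})
\]
is a rank dispersion. Summation by parts shows that it is Lipschitz in the maximum norm, with constant $2\max I$. If $I$ is piecewise linear with $I(0)=I(1)=0$, and $\nu$ is the measure $-I''$ on $(0,1)$, then
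\begin{equation}
\label{Eq:green}
I(v)=\int\chi(u,v)\,\nu(du),\qquad 2I(1/2)=\int\bar u\,\nu(du),\qquad D_I(F)=\int J_F\,d\nu.
\end{equation}

The first lemma collects Theorems 2.2, 2.7 and 2.15 and Remarks 2.3, 2.8 and 2.10 of \citet{DSS2011}; see also \citet{DR2009}.

\begin{lem}[Characterization]
\label{Lem:DSS}
The map $L:\R^n\to(-\infty,\infty]$ is continuous. Let $e$ be non-constant, with empirical distribution function $F$. Then $L(e)$ is finite and is attained by a unique $f$, whose support is $[e_{(1)},e_{(n)}]$. On that interval $\phi=\log f$ is piecewise linear. Its knots, among which we count the two endpoints, are coordinates of $e$. The distribution function $G$ of $f$ satisfies:
\begin{enumerate}[(i)]
\setlength{\itemsep}{0pt}
\item $\Delta(x)=\int_{-\infty}^x(F-G)\ge0$ for all $x$, with equality at every knot;
\item $F(x-)\le G(x)\le F(x)$ at every knot $x$;
\item $\int\varphi\,dG\le\int\varphi\,dF$ for convex $\varphi$, and in particular $G$ has mean $\bar e$.
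\end{enumerate}
\end{lem}

We call $G$ the \emph{fit} to $e$, and write $I_e=f\circ G^{-1}$. Since $I_e'(G)=\phi'$, the function $I_e$ is a piecewise linear member of $\mathcal I$. Its breakpoints are the values of $G$ at the knots.

\begin{lem}[Rank form]
\label{Lem:rank}
For non-constant $e$,
\[
L(e)=\max_{I\in\mathcal I}\Big\{1+\int_0^1\log I-D_I(e)\Big\}.
\]
The maximum is attained at $I_e$, and $D_{I_e}(e)=1$. Moreover, $\max I_e\cdot\min_an^{-1}\sum_t|e_t-a|\le1$.
\end{lem}

\begin{proof}
Concavity gives $I(G)\le I(F)-I'(F)\Delta'$ on $(e_{(1)},e_{(n)})$. The step function $I'(F)$ is non-increasing, so integration by parts and Lemma~\ref{Lem:DSS}(i) show that $\int I'(F)\Delta'\ge0$. Hence $D_I(e)\ge D_I(G)=\int_0^1I/I_e$. As $1+\log x\le x$, the expression in braces is at most $\int\log I_e$.

Next, $\int\phi'\Delta'=0$, because $\phi'$ is constant between consecutive knots. Integrating $I_e(F)\le I_e(G)+\phi'\Delta'$ gives $D_{I_e}(e)\le1$, and hence equality. The same identity gives $L(e)=\int\phi\,dF=\int\phi\,dG=\int\log I_e$. The last claim follows from \eqref{Eq:conc}, since $\int\min(F,1-F)=\min_an^{-1}\sum_t|e_t-a|$.
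\end{proof}

\begin{lem}[Residuals]
\label{Lem:res}
Assume \textbf{(C.1)}--\textbf{(C.2)}, and let $V=1+\sum_{i=0}^{p-1}|X_{-i}|+\sum_{i=0}^{q-1}|\epsilon_{-i}|$. Then
\[
\tilde\epsilon_t(\theta)=\epsilon_t+\sum_{j=1}^{t-1}h_j(\theta)\epsilon_{t-j}+r_t(\theta),\qquad\text{where}\quad 1+\sum_{j\ge1}h_j(\theta)z^j=\frac{\bA_\theta(z)\bB_{\theta_0}(z)}{\bA_{\theta_0}(z)\bB_\theta(z)}.
\]
There is $\rho\in(0,1)$ such that, for all $\theta\in\Theta$ and with $\delta=\|\theta-\theta_0\|$,
\[
|h_j(\theta)|\le C\delta\rho^j,\qquad\max_{j\le d}|h_j(\theta)|\ge c\delta,\qquad|r_t(\theta)|\le CV\rho^t,\qquad|r_t(\theta)-r_t(\theta_0)|\le CV\delta\rho^t.
\]
\end{lem}

\begin{proof}
Take generating functions over $t\ge1$ in the two recursions. This gives the expansion, with $\sum_tr_t(\theta)z^t=P_\theta/(\bA_{\theta_0}\bB_\theta)$. Here $P_\theta$ is a polynomial of bounded degree, affine in $\theta$, with coefficients of order $V$. By compactness, the denominators are uniformly bounded away from zero on a disc of radius $1/\rho>1$. Cauchy's estimates give the three upper bounds.

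The polynomial $(\bA_\theta-\bA_{\theta_0})\bB_{\theta_0}-\bA_{\theta_0}(\bB_\theta-\bB_{\theta_0})$ has degree at most $d$ and is linear in $\theta-\theta_0$. By \textbf{(C.2)} this linear map is injective, so some coefficient has modulus at least $c\delta$. The same polynomial equals $\bA_{\theta_0}\bB_\theta\sum_jh_jz^j$, so its coefficients are bounded by $C\max_{j\le d}|h_j|$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
Existence of the estimator for large $n$ is part of Theorem~\ref{Thm:upper}, whose proof does not use the present one. We proceed in five steps: (a) a small perturbation of a given density; (b) the sample up to its first outlier; (c) the quantile losses of the residuals; (d) the shape of the fit; (e) the conclusion.

\medskip
\textbf{(a) The perturbation.} Fix a density $f$ supported in $[-B,B]$, where $B\ge1$, and let $N\to\infty$. Put $\Lambda=(\log N)^{k_0}$, $m=\lceil\log^2N\rceil$, $\eta=\log\Lambda/\log N$ and
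\[
\delta=\Big(\frac{\log^2N}N\Big)^\kappa,\quad u=\frac{N^{\kappa-1/2}}{\Lambda^5},\quad M=u^{-1/2},\quad u'=\frac1{Nu\Lambda},\quad H=\frac{N\Lambda M}u,\quad\omega=\frac M{\Lambda^5}.
\]
In this proof, $x\preceq y$ and $x=O^*(y)$ mean that $|x|\le y(\log N)^C$ for large $N$, with an \emph{absolute} exponent $C$ that does not depend on $k_0$. Finitely many such exponents occur. We take $k_0$ to be an absolute constant that is large compared with all of them, and set $K_0=9k_0$. Note that $u'\le\delta\le1$ and $\delta\sqrt{Nu}\preceq\omega$.

Let $\xi_t$, $t\in\mathbb Z$, be independent. With probability $1-u$, the variable $\xi_t$ is drawn from $f$. With probability $u$ it is \emph{low}, and equals $-M(3-U_t^\eta)$ with $U_t$ uniform on $(0,1)$. The mean $\mu$ and the variance of $\xi_t$ stay bounded, because $uM^2=1$. Independently for each $t$, generate $\epsilon_t$ as follows:
\begin{itemize}
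\setlength{\itemsep}{0pt}
\item with probability $1/N$ it is an \emph{outlier}, uniform on $[H,2H]$;
\item otherwise, with probability $u'$ it is \emph{medium}, uniform on $[M/\delta,2M/\delta]$;
\item otherwise $\epsilon_t=\xi_t$.
\end{itemize}
Let $f_N$ be the density of $\epsilon_t$. Since $H=N^{1/\gamma_\kappa}\Lambda^{17/2}$ and $\gamma_\kappa<1$,
\begin{equation}
\label{Eq:close}
\int g_\kappa|f_N-f|\le C\big\{uM+u'M/\delta+\Lambda^{17/2}(\log N)^{-K_0}\big\}\to0.
\end{equation}

\medskip
\textbf{(b) The sample up to the first outlier.} With probability tending to one, the first outlier after time zero occurs at a time $n\in[N/\log N,N\log N]$. We condition on its value; all estimates below are uniform in $n$. Let $\cL$ be the set of $t\in[1,n-1]$ for which $\xi_t$ is low, and $\cM$ the set of those for which $\epsilon_t$ is medium. Write $\xi_{(i)}$ for the order statistics of $(\xi_t)_{t\in\cL}$. For $t\in\cL$, put $z_t=\delta M$ if $\cL$ meets $[t-m,t-1]$, and $z_t=\delta B$ otherwise. We claim that the following hold with probability tending to one:
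\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(E1)] $nu/2\le|\cL|\le2nu$, $nu'/2\le|\cM|\le2nu'$, $\min\cL>m$, and $\cM$ is at distance greater than $m$ from $\cL\cup\{n\}$;
\item[(E2)] $\max_{t\in\cL}z_t\preceq\omega$ and $\sup_y\sum_{t\in\cL}z_t\one\{|\xi_t-y|\le z_t\}\preceq\omega$;
\item[(E3)] for $1\le j\le m$, $\ \sup_y\big|\sum_{t\in\cL}\one\{\xi_t\le y\}(\xi_{t-j}-\mu)\big|\preceq\sqrt{Nu}$ and $\big|\sum_{t=1}^{n-j}\xi_t-n\mu\big|\preceq\sqrt N$;
\item[(E4)] $\xi_{(i)}-\xi_{(\lfloor i/2\rfloor)}\succeq M/\Lambda$ for $2\le i\le|\cL|$.
\end{enumerate}

For (E1), note that $nu\to\infty$, $nu'\to\infty$, $mu\to0$ and $(2m+1)(nu+1)u'\preceq1/\Lambda$.

For (E2), we have $\E\sum_\cL z_t^2\le nu\delta^2(B^2+muM^2)\preceq\omega^2$. By Markov's inequality we may assume $\sum_\cL z_t^2\preceq\omega^2$, and then $z_*=\max_\cL z_t\preceq\omega$. Given $\cL$, the low values are independent with density at most $1/(\eta M)$. So $S(y)=\sum_\cL z_t\one\{|\xi_t-y|\le2z_t\}$ has conditional mean $O^*(\omega^2/M)=O^*(\omega)$. By Chernoff's bound, $S(y)$ exceeds twice its mean plus $3z_*\log N$ with probability at most $N^{-3}$. A union bound over a grid of mesh $\delta$ in $[-3M,-2M]$, which has at most $N$ points, proves (E2).

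For the first part of (E3), split the times by the parity of $\lfloor t/j\rfloor$, and condition on the $\xi_t$ in one class. The corresponding $\xi_{t-j}$ belong to the other class and are still independent. Ordering the summands by $\xi_t$, Doob's inequality bounds the second moment of the supremum by $4nu\operatorname{var}(\xi_1)$. Both parts of (E3) now follow from Chebyshev's inequality and a union bound over $j$.

For (E4), let $U_{(i)}$ be the order statistics of $(U_t)_{t\in\cL}$. For $j<i$,
\[
\xi_{(i)}-\xi_{(j)}\ge MU_{(1)}^\eta\,\eta\log(U_{(i)}/U_{(j)}).
\]
With probability tending to one, $U_{(1)}^\eta\ge N^{-\eta}=1/\Lambda$. By R\'enyi's representation, $\log(U_{(i)}/U_{(j)})=\sum_{l=j}^{i-1}E_l/l$, where the $E_l$ are independent standard exponential variables. By the strong law, $\inf_{i\ge2}i^{-1}\sum_{l=\lfloor i/2\rfloor}^{i-1}E_l$ is almost surely positive. It therefore exceeds $1/\log N$ with probability tending to one.

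From here on we assume (E1)--(E4) and $V\le\log N$.

\medskip
\textbf{(c) The quantile losses.} Fix $\zeta>0$, depending only on the model, such that $\|\theta-\theta_0\|\le\zeta\delta$ implies $\theta\in\Theta$ and $\sum_j|h_j(\theta)|\le\delta/12$. For such $\theta$, write
\[
e=e(\theta)=\tilde\epsilon(\theta),\qquad Z_t=e_t-\epsilon_t,\qquad h(\theta)=\sum_{j\ge1}h_j(\theta).
\]
Since $|\epsilon_t|\le3M/\delta$ for $1\le t<n$, Lemma~\ref{Lem:res} gives $|Z_t|\le M/2$ for all $t\le n$. Thus the $|\cL|$ smallest residuals are those indexed by $\cL$, and the largest is $e_n$. For $t\in\cL$, (E1) gives $\epsilon_t=\xi_t$ and
\[
Z_t=\sum_{j\le m}h_j(\theta)\xi_{t-j}+O(N^{-3}),\qquad\text{so that}\quad|Z_t|\le z_t.
\]

Let $i\le|\cL|$, $y=\xi_{(i)}$ and $\cL_i=\{t\in\cL:\xi_t\le y\}$. Then
\[
\sum_{t\in\cL_i}e_t\ \ge\ \sum_{l\le i}e_{(l)}\ \ge\ iy+\sum_{t\in\cL}\min(e_t-y,0)\ \ge\ \sum_{t\in\cL_i}e_t-\sum_{t\in\cL}z_t\one\{|\xi_t-y|\le z_t\}.
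\]
By (E2) and (E3), it follows that $\sum_{l\le i}e_{(l)}=\sum_{l\le i}\xi_{(l)}+i\mu h(\theta)+O^*(\omega)$. The medium innovations are absent from this formula, but they do affect the mean residual. By (E1) and (E3),
\[
\frac1n\sum_{t=1}^nZ_t=h(\theta)(\mu+\Sigma)+O^*(\delta/\sqrt N),\qquad\text{where}\quad\Sigma=\frac1n\sum_{t\in\cM}(\epsilon_t-\xi_t)\ge\frac{u'M}{4\delta}.
\]
Substitute both formulas into \eqref{Eq:J}, and use $u\delta/\sqrt N\preceq\omega/N$. With $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$, we obtain
\begin{equation}
\label{Eq:Jlow}
J_{e(\theta)}(v)=J_\epsilon(v)+v\,h(\theta)\Sigma+O^*(\omega/N),\qquad v=i/n,\quad i\le|\cL|.
\end{equation}
At the other end, $J_e(1-1/n)=(e_n-\bar e)/n$, and so
\begin{equation}
\label{Eq:Jtop}
|J_{e(\theta)}(1-1/n)-J_\epsilon(1-1/n)|\le M/n.
\end{equation}

\medskip
\textbf{(d) The shape of the fit.} Let $F$ be the empirical distribution function of $e$, let $G$ be its fit, and let $I=I_e$. Put $A=\epsilon_n/n$, so that $\Lambda M/u\preceq A\preceq\Lambda M/u$. By (E1) and $u'\le\delta$, we have $\bar e-e_{(1)}\le A+9M$.

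Let $x<e_n$ be a knot, so that $x\le3M/\delta$. The survival function $1-G$ is log-concave and equals one at $e_{(1)}$. Hence $1-G(x+s)\le\{1-G(x)\}\{1-G(e_{(1)}+s)\}$ for $s\ge0$. By Lemma~\ref{Lem:DSS},
\[
A-M\le\frac{e_n-x}n\le\int_x^\infty(1-F)=\int_x^\infty(1-G)\le\{1-G(x)\}(A+9M).
\]
Therefore $G(x)\le10M/A\le u/4$. It follows that $I$ is affine on $[u/4,1]$. By Lemma~\ref{Lem:DSS}(ii), it also follows that $x$ is one of the $|\cL|$ smallest residuals.

We next bound $I(1/n)$. By (E2) and (E4), there is $M_0\le M$ with $M_0\succeq M/\Lambda$ such that $e_{(i)}-e_{(\lfloor i/2\rfloor)}\ge M_0$ for $2\le i\le|\cL|$ and for $i=n$. Let $x$ be the first knot to the right of $e_{(1)}$. Then
\[
\int_{-\infty}^xG=\int_{-\infty}^xF\ge M_0F(x)/3.
\]
On $(e_{(1)},x)$ we have $G'=I(G)\ge I'(0)G$, so $I'(0)\int_{-\infty}^xG\le G(x)\le F(x)$. Thus $I'(0)\le3/M_0$. Also, the integral of $G$ up to $e_{(1)}+M_0$ is at most that of $F$, which is $M_0/n$. So $G(e_{(1)}+M_0/2)\le2/n$. Between $e_{(1)}$ and that point, $G'\ge(1-G)I(0)\ge I(0)/2$, and hence $I(0)\le8/(nM_0)$. By concavity, $I(1/n)\le11/(nM_0)$.

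Let $I^\circ$ be the linear interpolant of the values $I(i/n)$, $0<i<n$, and of zero at both endpoints. It is concave, and $D_I=D_{I^\circ}$ on $\R^n$. The measure $\nu=-(I^\circ)''$ is carried by the points $i/n$ with $i\le|\cL|$ and by $1-1/n$. From \eqref{Eq:green} and $D_I(e)=1$,
\begin{equation}
\label{Eq:nuup}
\nu((0,1/2])\le2nI(1/n)\preceq\frac\Lambda M,\qquad\nu(\{1-1/n\})\le2nI(1-1/n)\le\frac{2n}{e_{(n)}-e_{(n-1)}}\le\frac4A.
\end{equation}
A density on $[e_{(1)},\infty)$ with mean $\bar e$ has supremum at least $1/\{2(\bar e-e_{(1)})\}$. Since $2I^\circ(1/2)=2I(1/2)\ge\max I$, we conclude from \eqref{Eq:green} that
\begin{equation}
\label{Eq:nulow}
\int_{(0,1/2]}v\,\nu(dv)\ge\frac1{2(A+9M)}-\frac4{nA}\ge\frac1{3A}.
\end{equation}

\medskip
\textbf{(e) Conclusion.} Obtain $\theta_1$ from $\theta_0$ by adding $\zeta\delta$ to the first coordinate. We have $1+h(\theta)=\bA_\theta(1)\bB_{\theta_0}(1)/\{\bA_{\theta_0}(1)\bB_\theta(1)\}$, and all four factors are positive. Hence there are $c_1>0$ and $\zeta'\in(0,\zeta]$, depending only on the model, such that $h(\theta)-h(\theta_1)\ge c_1\delta$ whenever $\|\theta-\theta_0\|\le\zeta'\delta$.

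Take such a $\theta$, and let $I$ and $\nu$ be the objects attached to it in (d). By Lemma~\ref{Lem:rank} and \eqref{Eq:Jlow}--\eqref{Eq:nulow},
\begin{align*}
\Upsilon_n(\theta_1)-\Upsilon_n(\theta)&\ge D_I(e(\theta))-D_I(e(\theta_1))=\int\big(J_{e(\theta)}-J_{e(\theta_1)}\big)\,d\nu\\
&\ge\frac{c_1u'M}{12A}-O^*\Big(\frac{\omega\Lambda}{NM}\Big)-\frac{8M}{nA}.
\end{align*}
The first term is $\succeq N^{-1}\Lambda^{-2}$, and the other two are $O^*(N^{-1}\Lambda^{-4})$. So the difference is positive for large $N$.

Let $\mathcal E_N$ be the set of vectors $(\epsilon_t)_{1\le t\le N\log N}$ with the following property: for some $n\in[N/\log N,N\log N]$, the inequality $\Upsilon_n(\theta)<\Upsilon_n(\theta_1)$ holds for all $\|\theta-\theta_0\|\le\zeta'\delta$ and all presample values with $V\le\log N$. This set is open by continuity and compactness, and it does not depend on $f$. We have shown that its probability under $f_N$ tends to one.

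Let $\mathcal O_k$ consist of the densities in $\mathcal D_\kappa$ under which $\mathbb P(\mathcal E_N)>1-2^{-k}$ for some $N\ge k$. It is open, because the metric dominates total variation. It is dense by \eqref{Eq:close}, because compactly supported densities are dense. By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. For a density in this set, choose $N_k\ge k$ accordingly. By the Borel--Cantelli lemma, almost surely $\mathcal E_{N_k}$ occurs and $V\le\log N_k$ for all large $k$. At the corresponding sample sizes,
\[
n^\kappa\|\hat\theta_n-\theta_0\|\ge\zeta'(\log N_k)^\kappa,
\]
which proves both assertions.
\end{proof}

The proof of Theorem~\ref{Thm:upper} needs an intermediate result. Theorem 3.5 of \citet{DSS2011}, on which Chen's argument rests, says that adding independent noise lowers the population profile likelihood. The next lemma is a quantitative counterpart for a finite sample. It works at one quantile level at a time and requires only approximate independence. We write $\Pn$ for proportions over $t=1,\ldots,n$. Half-lines may be open or closed, and may point in either direction.

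\begin{lem}
\label{Lem:key}
There are absolute constants $c,C>0$ with the following property. Let $\ell\ge\max(C,\log n)$ and $\lambda=\ell/n$. Let $Y,Z\in\R^n$, where $Y$ is non-constant and $0$ is a median of $Z$, and put $\pi(z)=\Pn(|Z|>z)$. Suppose that, for all half-lines $\cH,\cH'$ and all $z>0$,
\begin{align}
\Big|\sqrt{\Pn(Y\in\cH,Z\in\cH')}-\sqrt{\Pn(Y\in\cH)\Pn(Z\in\cH')}\Big|&\le\sqrt\lambda,\label{Eq:I1}\\
\Pn(Y\in\cH,|Z|>z)&\le\ell\,\Pn(Y\in\cH)\,\pi(z/\ell).\label{Eq:I2}
\end{align}
Let $G$ be the fit to $Y$. If $\bar u\ge\ell^5/n$, $w=\bar u/I_Y(u)$ and $0<s\le w$, then
\[
J_{Y+Z}(u)-J_G(u)\ge c\Big\{J_Y(u)-J_G(u)+I_Y(u)\,s\int_s^\infty\pi(z)\,dz\Big\}-\frac{C\ell^4w}n.
\]
\end{lem}

\begin{proof}
By reflecting and rescaling $(Y,Z)$ and translating $Y$, we may assume that $u\le1/2$, $w=1$ and $G^{-1}(u)=0$. Let $F$ be the empirical distribution function of $Y$, and put
\[
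R(y)=\int\psi_u(\cdot-y)\,dF-J_G(u).
\]
This function is convex, with right derivative $F-u$ and minimum $J_Y(u)-J_G(u)$.

\medskip
\textbf{(a) Growth of $R$.} Lemma~\ref{Lem:DSS}(iii) gives $R(y)\ge\int_0^y(G-u)$. From $G'=I_Y(G)$ and \eqref{Eq:conc}, we have $G(y)\le ue^y$ for $y<0$ and $1-G(y)\le(1-u)e^{-uy}$ for $y>0$. Integration yields
\begin{equation}
\label{Eq:R}
R(y)\ge\tfrac u6\min(y^2,|y|)\qquad(y\in\R).
\end{equation}
For $y>0$ it also yields
\begin{equation}
\label{Eq:R2}
R(-y)\ge u(y-1),\qquad R(y)\ge\tfrac16\min(uy^2,y),\qquad R(y)\ge(1-u)(y-1/u).
\end{equation}
Let $x$ be a $u$-quantile of $Y+Z$. Put $r=R(x)$, $W_0=100(1+r/u)$ and $W=\ell^3W_0$. By \eqref{Eq:R}, $|x|\le1+6r/u$. Convexity gives $\pm z\{F(x\pm z)-u\}\ge R(x\pm z)-r$. Combining this with the three bounds in \eqref{Eq:R2}, we find that for $z\ge W_0$,
\begin{equation}
\label{Eq:F}
F(x-z)\le\frac{uW_0}{2z},\qquad F(x+z)-u\ge\frac{\min(uz,1)}8\ge\frac u4,\qquad1-F(x+z)\le\frac{W_0}{uz}.
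\end{equation}

\medskip
\textbf{(b) The signal.} Integrating the derivative of $\psi_u$, as in \citet{Knight1998}, gives
\[
J_{Y+Z}(u)-J_G(u)=r+\int_0^\infty\{\alpha(z)+\beta(z)\}\,dz,
\]
where, with $\pi_\pm(z)=\Pn(\pm Z>z)\le1/2$,
\[
\alpha(z)=u\pi_+(z)-\Pn(Z>z,\,Y\le x-z),\qquad\beta(z)=\Pn(Z<-z,\,Y\le x+z)-u\pi_-(z).
\]
Under exact independence, these would be $\alpha_0(z)=\pi_+(z)\{u-F(x-z)\}$ and $\beta_0(z)=\pi_-(z)\{F(x+z)-u\}$. Define
\[
E=r+\int_0^W(|\alpha_0|+|\beta_0|)+u\int_W^\infty\pi.
\]
For $z\le W$, monotonicity of $\pi_\pm$ gives
\[
E\ge r+\pi_\mp(z)\{R(x\pm z)-r\}\ge\pi_\mp(z)\{R(x\pm z)+R(x)\}.
\]
One of $|x|$ and $|x\pm z|$ is at least $z/2$. So \eqref{Eq:R} gives the first of the following bounds, and \eqref{Eq:F} gives the second:
\begin{equation}
\label{Eq:E}
u\pi(z)\min(z^2,z)\le CE\quad(0<z\le W),\qquad u\int_{W_0}^\infty\pi\le4E.
\end{equation}
In particular $us\int_s^1\pi\le CE$, and $u\int_1^{W_0}\pi\le100\{u\pi(1)+r\}\le CE$. As $\min R\le r$, the expression in braces in the lemma is at most $CE$. It remains to prove that
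\begin{equation}
\label{Eq:goal}
J_{Y+Z}(u)-J_G(u)\ge cE-C\ell^4/n.
\end{equation}

\medskip
\textbf{(c) The range $z\le W$.} The negative parts of $\alpha_0$ and $\beta_0$ have total integral at most $(r-\min R)/2\le r/2$. Hence
\[
r+\int_0^W(\alpha_0+\beta_0)\ge\frac r4+\frac12\int_0^W(|\alpha_0|+|\beta_0|).
\]
Since $\pi_+(z)F(x-z)\le u\pi(z)+|\alpha_0(z)|$, condition \eqref{Eq:I1} gives $|\alpha-\alpha_0|\le2\sqrt{\lambda u\pi}+|\alpha_0|/4+5\lambda$. The same holds for $\beta$ and $\beta_0$. Using \eqref{Eq:E} on $[1/n,W]$ and $\log n\le\sqrt W$, we have $\int_0^W\sqrt{\lambda u\pi}\le\lambda+C\sqrt{\lambda WE}$. Therefore
\[
r+\int_0^W(\alpha+\beta)\ge\frac14\Big\{r+\int_0^W(|\alpha_0|+|\beta_0|)\Big\}-C\sqrt{\lambda WE}-C\lambda W.
\]

\medskip
\textbf{(d) The range $z>W$.} By \eqref{Eq:I2} and \eqref{Eq:F},
\[
\alpha(z)\ge u\pi_+(z)-u\ell^{-2}\pi(z/\ell).
\]
For $z>W/u$, the same two facts give $\beta(z)\ge\pi_-(z)/2-\ell^{-2}\pi(z/\ell)$. We always have $\beta\ge-u\pi_-$. Averaging these two bounds, with weight $\min(1,4u)$ on the former, gives
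\[
\beta(z)\ge u\pi_-(z)-4u\ell^{-2}\pi(z/\ell)\qquad(z>W/u).
\]
For $W<z\le W/u$, write $F_z=F(x+z)$, so that $F_z-u\ge F_z/5$ by \eqref{Eq:F}. If $\pi_-F_z\ge200\lambda$, then \eqref{Eq:I1} gives $\beta\ge\pi_-F_z/5-2\sqrt{\lambda\pi_-F_z}\ge u\pi_-/20$. Otherwise $\beta\ge-u\pi_-\ge u\pi_--400\lambda u/F_z$. By \eqref{Eq:F},
\[
\int_W^{W/u}\frac u{F_z}\,dz\le8\{\log(1/u)+W\}\le16W.
\]
Adding all the ranges and using the second bound in \eqref{Eq:E}, we arrive at
\[
J_{Y+Z}(u)-J_G(u)\ge\frac E{20}-\frac{20E}\ell-C\sqrt{\lambda WE}-C\lambda W\ge\frac E{30}-C\lambda W.
\]
Finally, $\lambda W\le100\ell^4/n+100E/\ell$, because $u\ge\ell^5/n$ and $r\le E$. This proves \eqref{Eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:upper}]
All statements in this proof hold almost surely for all large $n$, uniformly in $\theta\in\Theta$ and in any free variables. Now $x\preceq y$ means that $x\le y(\log n)^C$, with an exponent depending only on $\gamma$. Put $m=\lceil\log^2n\rceil$, $\ell_0=(\log n)^{1+2/\gamma}$ and $\delta=\|\theta-\theta_0\|$. Define
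\[
(Y_t,Z_t^0)=\begin{cases}\big(\tilde\epsilon_t(\theta_0),\ \tilde\epsilon_t(\theta)-\tilde\epsilon_t(\theta_0)\big),&t\le m,\\[2pt]\big(\epsilon_t,\ \sum_{j=1}^mh_j(\theta)\epsilon_{t-j}\big),&m<t\le n.\end{cases}
\]
By the Borel--Cantelli lemma, $|\epsilon_t|\le t^{1/\gamma}$ for large $t$. So Lemma~\ref{Lem:res} gives
\begin{equation}
\label{Eq:approx}
\max_{t\le n}|\tilde\epsilon_t(\theta)-Y_t-Z_t^0|\le n^{-3},\qquad\max_{t\le m}|Y_t|\le\ell_0,\qquad\max_{t\le m}|Z_t^0|\le\delta\ell_0.
\end{equation}
Choose $t^*\in(n-d,n]$ with $|\epsilon_{t^*}|=H_n$. The steps are: (a) two counting bounds; (b) existence; (c) approximate independence; (d) the loss at one quantile level; (e) integration over the levels.

\medskip
\textbf{(a) Two counting bounds.} We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL2005}. For $k$ independent observations from $P$ with empirical measure $P_k$, and a class of sets with shatter coefficient $\mathbb S$, it implies that with probability at least $1-\tau$,
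\[
\sup\big(\sqrt{P_k}-\sqrt P\big)^2\le4\{\log\mathbb S(2k)+\log(8/\tau)\}/k.
\]
Take the intersections of two half-spaces in $\R^{m+1}$, for which $\log\mathbb S(2n)\le Cm\log n$, and take $\tau=n^{-3}$. The vectors $(\epsilon_t,\ldots,\epsilon_{t-m})$ are independent when $t$ runs over a residue class modulo $m+1$. We can average over the classes, because $(\sqrt x-\sqrt y)^2$ is jointly convex. Thus
\begin{equation}
\label{Eq:VC}
\big(\sqrt{\Pn(\mathcal C)}-\sqrt{\mathbb P(\mathcal C)}\big)^2\preceq1/n
\end{equation}
for every event $\mathcal C$ given by at most two linear inequalities in $(\epsilon_t,\ldots,\epsilon_{t-m})$. Changing $m$ of the terms does not affect this bound. So it applies to events defined by $(Y,Z^0)$, with $\mathbb P$ evaluated at any $t>m$.

The second bound is that, for all half-lines $\cH$ and $\cH'$,
\begin{equation}
\label{Eq:pairs}
\#\{(s,t)\in[1,n]^2:0<|s-t|\le m,\ \epsilon_s\in\cH,\ \epsilon_t\in\cH'\}\preceq nQ_0(\cH)Q_0(\cH').
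\end{equation}
To prove it, realize $\epsilon_t$ as the quantile transform of a uniform variable $U_t$. Then $\epsilon_t\in\cH$ implies $\bar U_t=\min(U_t,1-U_t)\le Q_0(\cH)$. Consider the pairs $s,t\le2^k$ with $0<|s-t|\le k^2$, $\bar U_s\le2^{-i}$ and $\bar U_t\le2^{-j}$. Their expected number is at most $8k^22^{k-i-j}$. By Markov's inequality and the Borel--Cantelli lemma, for large $k$ their number is at most $k^62^{k-i-j}$ for all $0\le i,j\le2k$. Also $\min_{t\le2^k}\bar U_t>2^{-2k}$ for large $k$. Rounding $n$, $Q_0(\cH)$ and $Q_0(\cH')$ up to powers of two gives \eqref{Eq:pairs}.

\medskip
\textbf{(b) Existence.} Put $\bar Q(y)=\mathbb P(|\epsilon_1|>y)$ and $\bar Q_*(y)=\inf_a\mathbb P(|\epsilon_1-a|>y)$. When $\bar Q(y)\le1/2$, considering $|a|\le2y$ and $|a|>2y$ separately shows that $\bar Q_*(y)\ge\bar Q(3y)$. Together with non-degeneracy, this gives a $c>0$ such that
\begin{equation}
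\label{Eq:anti}
\bar Q_*(c)\ge c\qquad\text{and}\qquad\bar Q_*(cy)\ge c\bar Q(y)\quad(y>0).
\end{equation}
For $t>m$ and fixed $\theta$, the variables $Y_t$ and $Z_t^0$ are independent. So \eqref{Eq:VC} yields
\begin{equation}
\label{Eq:spread}
\inf_{\theta,a}\Pn(|Y+Z^0-a|>y)\ge\bar Q_*(y)-o(1).
\end{equation}
By \eqref{Eq:approx}, no residual vector is constant. Hence $\Upsilon_n$ is finite and continuous on $\Theta$, and the LCMLE exists. Write $G$ for the fit to $Y$, and $I_0=I_Y$. Taking $\theta=\theta_0$ in \eqref{Eq:spread} and using Lemma~\ref{Lem:rank}, we also see that $\max I_0\le C$.

\medskip
\textbf{(c) Approximate independence.} Let $\theta\ne\theta_0$, let $a$ be a median of $Z^0$, and put $Z=Z^0-a$ and $\pi(z)=\Pn(|Z|>z)$. For $t>m$ we have $\mathbb P(|Z^0_t|>\delta\ell_0)\le m\bar Q(\ell_0/C)\to0$. So $|a|\le\delta\ell_0$ by \eqref{Eq:VC}. Choose $j\le d$ with $|h_j(\theta)|\ge c\delta$. Conditioning on all innovations other than $\epsilon_{t-j}$, and applying \eqref{Eq:anti} and \eqref{Eq:VC}, we obtain
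\begin{equation}
\label{Eq:pi}
\pi(c\delta)\ge c\qquad\text{and}\qquad\bar Q(y)\preceq\pi(c\delta y)+1/n.
\end{equation}
We claim that, if $\ell$ is a large enough power of $\log n$ (depending only on $\gamma$), then \eqref{Eq:I1} and \eqref{Eq:I2} hold, and so does
\begin{equation}
\label{Eq:I3}
n^{-1}\#\{t\ne t^*:1+|Y_t|>y\}\le\ell\,\pi(\delta y/\ell)\qquad(y>0).
\end{equation}

Condition \eqref{Eq:I1} follows by applying \eqref{Eq:VC} to the joint event and to its two marginals.

For $z\le2\delta\ell_0$, condition \eqref{Eq:I2} follows from $\pi(c\delta)\ge c$. For larger $z$, the inequality $|Z_t|>z$ forces $t>m$ and $|\epsilon_{t-i}|>z/(C\delta)$ for some $1\le i\le m$. So by \eqref{Eq:pairs}, \eqref{Eq:VC} and \eqref{Eq:pi}, for some $c\le1$,
\[
\Pn(Y\in\cH,|Z|>z)\preceq Q_0(\cH)\,\bar Q\big(z/(C\delta)\big)\preceq\{\Pn(Y\in\cH)+1/n\}\{\pi(cz)+1/n\}.
\]
If the left side is not zero, then both proportions on the right are at least $1/n$. This proves \eqref{Eq:I2}.

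For $y\le C\ell_0$, inequality \eqref{Eq:I3} again follows from $\pi(c\delta)\ge c$. For larger $y$, each counted index satisfies $t>m$ and $|\epsilon_t|>y/2$. So the left side is $\preceq\pi(c\delta y)+1/n$, by \eqref{Eq:VC} and \eqref{Eq:pi}. It is therefore enough to show that $\pi(c\delta y)>0$, for a small constant $c$, whenever some $t$ is counted. Let $c'\le1/2$ be a small constant. There are two cases.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Some $s\le n$ with $0<|s-t|\le m$ has $|\epsilon_s|>c'y$. Then \eqref{Eq:pairs} gives $\bar Q(c'y)\succeq n^{-1/2}$, and \eqref{Eq:pi} gives the claim.
\item There is no such $s$. Then $t\le n-d$, since otherwise $s=t^*$ would qualify. If $c'$ is small enough, the term $h_j(\theta)\epsilon_t$ dominates $Z^0_{t+j}$. As $|a|\le\delta\ell_0$, we get $|Z_{t+j}|>c\delta y$.
\end{itemize}

\medskip
\textbf{(d) The loss at one level.} Let $u_0$ be a power of two in $[\ell^5/n,2\ell^5/n)$. For $\bar u\ge u_0$, put $w=w(u)=\bar u/I_0(u)$ and
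\[
T(y)=\frac1n\sum_{t\ne t^*}(1+|Y_t|-y)_+,\qquad\Gamma(u)=J_Y(u)-J_G(u)+I_0(u)\sup_{0<y\le w}yT(y).
\]
Apply Lemma~\ref{Lem:key} with $s=\delta y/\ell$. By \eqref{Eq:I3}, $\int_s^\infty\pi\ge\delta\ell^{-2}T(y)$. The functional $J$ is invariant under translation, and the error $n^{-3}$ in \eqref{Eq:approx} is less than $w/n$. Hence
\begin{equation}
\label{Eq:level}
J_{\tilde\epsilon(\theta)}(u)-J_G(u)\ge c\delta^2\ell^{-3}\Gamma(u)-C\ell^4w(u)/n.
\end{equation}

Set $B=T(0)\ge1/2$ and $A=B+H_n/n$. By Lemma~\ref{Lem:DSS}(iii), $\int|y|\,dG\le A$. So $\max I_0\ge1/(4A)$, and $w\le4A$ by \eqref{Eq:conc}. Since $T(y)\ge B-y$, the choice $y=\min(w,B/2)$ gives
\begin{equation}
\label{Eq:G1}
\Gamma(u)\ge\tfrac14\bar uB\min(1,B/w).
\end{equation}
We also claim that
\begin{equation}
\label{Eq:G2}
\Gamma(u)\ge c\bar u^2w.
\end{equation}
By symmetry we may take $u\le1/2$. Let $x_0=G^{-1}(u)$.

Suppose first that $|x_0|\le w/16$. The upper bounds in \eqref{Eq:conc} give $G(x_0-w/4)\ge u/2$ and $G(x_0+w/4)\le ue^{1/4}\le1-u/2$. So each of the convex functions $(x_0-w/8-y)_+$ and $(y-x_0-w/8)_+$ has mean at least $uw/16$ under $G$. By Lemma~\ref{Lem:DSS}(iii), the same holds under the empirical law of $Y$. One of the two functions vanishes at $Y_{t^*}$. Hence $T(w/16)\ge uw/16$, which gives \eqref{Eq:G2}.

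Suppose next that $|x_0|>w/16$. Let $b$ be the proportion of the $Y_t$ in the window $[x_0-w/32,x_0+w/32]$, and let $R$ be as in the proof of Lemma~\ref{Lem:key}, on the original scale. By \eqref{Eq:R}, $R\ge cuw$ at the ends of the window and outside it. Inside the window, the slope of $R$ varies by at most $b$, so $R$ lies within $bw/16$ of its chord. Thus
\[
J_Y(u)-J_G(u)=\min R\ge cuw-bw/16.
\]
If $b\le8cu$, this gives \eqref{Eq:G2}. Otherwise $b\ge2/n$, and all points of the window have modulus above $w/32$. Then $T(w/64)\ge bw/128$, and \eqref{Eq:G2} follows again.

When $w>1$, take the geometric mean of \eqref{Eq:G1} and \eqref{Eq:G2} with weights $2/3$ and $1/3$. When $w\le1$, use \eqref{Eq:G1} alone. This gives the first bound below, and \eqref{Eq:G1} with $w\le4A$ gives the second:
\begin{equation}
\label{Eq:G3}
\Gamma(u)\ge c\bar u\min\{1,I_0(u)\}^{1/3},\qquad\Gamma(u)\ge c\bar uB^2/A.
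\end{equation}

\medskip
\textbf{(e) Integration over the levels.} Let $\theta=\hat\theta_n\ne\theta_0$ and $\hat I=I_{\tilde\epsilon(\theta)}$. Let $I$ equal $\hat I$ on $[u_0,1-u_0]$, vanish at $0$ and $1$, and be linear on the two remaining intervals. Then $I\in\mathcal I$, $I\le\hat I$, and $\int\log(\hat I/I)\le4u_0$ by \eqref{Eq:conc}. The measure $\nu=-I''$ is carried by $[u_0,1-u_0]$. By Lemma~\ref{Lem:rank}, \eqref{Eq:green} and \eqref{Eq:approx},
\[
\int\log I_0-Cn^{-3}\le\Upsilon_n(\theta_0)\le\Upsilon_n(\theta)\le1+\int\log I+4u_0-\int J_{\tilde\epsilon(\theta)}\,d\nu.
\]
Put $\sigma=I/I_0$ and $\mathcal K=\int_0^1(\sigma-1-\log\sigma)$. Since $\int J_G\,d\nu=D_I(G)=\int_0^1\sigma$, inequality \eqref{Eq:level} gives
\begin{equation}
\label{Eq:basic}
\mathcal K+c\delta^2\ell^{-3}\int\Gamma\,d\nu\le\frac{C\ell^4}n\int w\,d\nu+5u_0.
\end{equation}

Cover $[u_0,1/2]$ by dyadic blocks $[v,2v]$, and $[1/2,1-u_0]$ by their reflections. On each block, $I$ and $I_0$ vary by a factor of at most two. By \eqref{Eq:green}, $\nu([v,2v])\le2I(v)/v$. As $\sigma\le2(\sigma-1-\log\sigma)+2$,
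\[
\int_{[v,2v]}w\,d\nu\le8\sigma(v)\le C+\frac Cv\int_v^{2v}(\sigma-1-\log\sigma).
\]
Summing over the blocks gives $\int w\,d\nu\le C(\log n+\mathcal K/u_0)$. Because $u_0\ge\ell^5/n$, the term in $\mathcal K$ can be absorbed into the left side of \eqref{Eq:basic}. We obtain
\begin{equation}
\label{Eq:final}
\mathcal K\le Cu_0\qquad\text{and}\qquad\delta^2\int\Gamma\,d\nu\le C\ell^8/n.
\end{equation}
Each block has length at least $u_0$, so it contains a point where $\sigma-1-\log\sigma\le C$. Hence $c\le\sigma\le C$ on $[u_0,1-u_0]$.

The measure $\bar u\,\nu(du)$ therefore has total mass $2I(1/2)\ge c\max I_0\ge c/A$. By symmetry, suppose that its restriction to $(0,1/2]$ has mass $\mu\ge c/A$. For $u$ between a median of this restriction and $1/2$, formula \eqref{Eq:green} gives
\[
I(u)\ge\frac12\int_{(0,u]}v\,\nu(dv)\ge\frac\mu4.
\]
So $I_0\ge c/A$ on a set of mass at least $\mu/2$. By \eqref{Eq:G3} and $A\ge1/2$, we conclude that $\int\Gamma\,d\nu\ge c\max(A^{-4/3},B^2/A^2)$. Now \eqref{Eq:final} yields
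\[
\delta\le C\ell^4n^{-1/2}\min(A^{2/3},A/B).
\]
If $H_n/n\le B$, the minimum is at most $2$. Otherwise $A\le2H_n/n$. Since $nB\ge S_n+n-d-CV\ge S_n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:main}]
(i) Let $K$ be the constant of Theorem~\ref{Thm:upper} for $\gamma=1/2$, and let $K_1=2K$. By the Borel--Cantelli lemma, $H_n=O(n^{1/\gamma_\kappa}\log^{-K_1}n)$ almost surely. Since $\frac23(1/\gamma_\kappa-1)=\frac12-\kappa$,
\[
n^\kappa\|\hat\theta_n-\theta_0\|=O\big(n^{\kappa-1/2}\log^Kn+\log^{-K/3}n\big).
\]

(ii) Under a finite mean, $H_n/n\to0$ almost surely. Under the tail condition, the Borel--Cantelli lemma gives $H_n\le(n\log^2n)^{1/\alpha}$ and $S_n\ge\max_{t\le n-d}|\epsilon_t|\ge(n/\log^2n)^{1/\alpha}$ for large $n$. In both cases Theorem~\ref{Thm:upper} applies.

(iii) By \eqref{Eq:anti}, $\int_0^\infty\bar Q_*=\infty$. So \eqref{Eq:approx}, \eqref{Eq:spread} and Fatou's lemma show that $\min_an^{-1}\sum_t|\tilde\epsilon_t(\hat\theta_n)-a|\to\infty$ almost surely. The last assertion of Lemma~\ref{Lem:rank} completes the proof.
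\end{proof}

\end{document}
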